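# ON THE CONVERGENCE OF THE LANCZOS METHOD WITHOUT A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single vector Lanczos method is studied in exact arithmetic at an arbitrary eigenvalue of a bounded self-adjoint operator. The eigenvalue may be extreme, interior, or embedded in the rest of the spectrum, provided that the initial vector has a nonzero component in its eigenspace. It is shown that the Ritz vectors converge to the direction of this component along a subsequence of steps, with an error asymptotically at most $\sqrt2$ times that of the best approximation from the Krylov subspace. The constant is optimal and the subsequence cannot be avoided. The span of the two Ritz vectors whose Ritz values bracket the eigenvalue captures the eigenvector along the whole sequence.

Nonasymptotic bounds are given which involve no gap between eigenvalues or between Ritz values. Convergence, without the constant $\sqrt2$, extends to unbounded operators when the moment problem of the initial vector is determinate. Examples show that subsequential convergence of the Ritz vectors can fail for the block-Lanczos method, and for the Arnoldi method applied to a normal operator.

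## 1. Introduction

The Lanczos method approximates the eigenelements of a self-adjoint operator $A$ by the Ritz values and Ritz vectors of the subspace $E_n$ spanned by $x_0,Ax_0,\dots,A^{n-1}x_0$. Let $\lambda$ be an eigenvalue and $\phi$ the component of $x_0$ in its eigenspace. Saad [17] divided the error analysis into two parts. He first estimated the angle $\theta(\phi,E_n)$, and then passed to the Ritz vector $\phi^{(n)}$ through the inequality

$$\sin\theta(\phi,\phi^{(n)})\le\Big(1+\frac{r_n^2}{d_n^2}\Big)^{1/2}\sin\theta(\phi,E_n).\tag{1.1}$$

Here $r_n\le\|A\|$, and $d_n$ is the distance from $\lambda$ to the other Ritz values.

For the isolated outer eigenvalues considered in [17], $d_n$ tends to a positive limit. For an interior eigenvalue, a spurious Ritz value can make $d_n$ arbitrarily small. The situation is worse for an eigenvalue embedded in a continuous or dense point spectrum. There $d_n$ typically decreases faster than $\theta(\phi,E_n)$, and (1.1) says nothing. This leaves a basic question. The Krylov subspaces of a bounded self-adjoint operator approach $\phi$ wherever $\lambda$ lies in the spectrum. Does the Lanczos method find $\phi$, and does the angle $\theta(\phi,E_n)$ still govern its error?

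We answer this question as follows. Suppose that $A$ is bounded, that $\phi\ne0$, and that the process does not terminate. Let $\phi^{(n)}$ belong to the Ritz value nearest to $\lambda$.

1. With no further assumption,
$$\liminf_{n\to\infty}\frac{\sin\theta(\phi,\phi^{(n)})}{\sin\theta(\phi,E_n)}\le\sqrt2,$$
and no smaller constant is valid (Theorem 2 and § 4.1).
2. The angle between $\phi$ and the span of the two Ritz vectors whose values bracket $\lambda$ tends to zero, with an explicit bound at every step (Theorem 3). One Ritz vector suffices at an end of the spectrum.
3. For every $n$, a single Ritz pair from the first $n$ steps satisfies a bound of the same form (Theorem 4).

The bounds in 2 and 3 replace the gap by the spectral mass of $x_0$ near $\lambda$. For example, if the rest of the spectral measure has a bounded density, the Ritz pair in 3 has errors $O(n^{-1/2})$ for the eigenvector and $O(n^{-2})$ for the eigenvalue. The nonasymptotic results also apply to matrices, with constants independent of the dimension.

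Inequality (1.1) has been refined by Knyazev [12], by Sleijpen, van den Eshof and Smit [21], and by Nakatsukasa [15]. Their bounds for the error of a Ritz vector concern general subspaces, for which some separation is indispensable; see Jia and Stewart [8]. Refined Ritz vectors [8] and the randomized procedure of Shao [18] avoid the separation of the Ritz values. They do so by changing the extraction, and they still use the separation of $\lambda$ from the other eigenvalues.

For Krylov subspaces, Knizhnerman [11] and Johnson and Kennedy [10] estimate Ritz values at isolated eigenvalues, and Kuczyński and Woźniakowski [13] give gap-free bounds for the largest Ritz value. The closest earlier result known to us is due to Denisov and Simon [3]; see also [6]. It implies that for an *isolated* eigenvalue $\max(d_n,d_{n+1})$ stays away from zero. Together with (1.1), this gives convergence along a subsequence with a constant depending on the gap. We know of no earlier convergence theorem for individual Ritz vectors at a general embedded eigenvalue, and of no gap-independent replacement for the factor in (1.1), even at an isolated one.

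The basic inequality and the constant $\sqrt2$ are obtained in § 2, and the a priori bounds in § 3. The examples of § 4 mark the limits of the theory.

## 2. The Ritz vector and the best approximation

**2.1. Notation.** Let $A$ be a self-adjoint operator on a Hilbert space, and let $x_0$ belong to the domain of every power of $A$. Boundedness is assumed only where stated. Let $\lambda$ be an eigenvalue of any multiplicity, with eigenprojection $P$. We assume that $Px_0\ne0$, and scale $x_0$ so that $\phi=Px_0$ has norm one. The spectral measure $\mu$ of $x_0$ then satisfies $\mu(\{\lambda\})=1$.

Let $\pi_n$ be the orthogonal projection on $E_n$, let $T_n=\pi_nA|_{E_n}$, and let $\mathbf P_{n-1}$ be the space of polynomials of degree less than $n$. We recall that

$$p(T_n)x_0=p(A)x_0\qquad(p\in\mathbf P_{n-1}).\tag{2.1}$$

If $E_{n+1}=E_n$, then $(\lambda,\phi)$ is an exact Ritz pair. We therefore assume that $\dim E_{n+1}=n+1$ for every $n$ under consideration. The eigenvalues of $T_n$ are simple. We denote by $\lambda^{(n)}$ one which is nearest to $\lambda$, and by $\phi^{(n)}$ an associated unit eigenvector. Set

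$$s_n=\sin\theta(\phi,E_n),\qquad \varepsilon_n=\sin\theta(\phi,\phi^{(n)}),\qquad \sigma_n=\min_{y\in E_n,\ \|y\|=1}\|(A-\lambda)y\|,$$

with $\sigma_0=\infty$. The sequences $s_n$ and $\sigma_n$ are positive and nonincreasing, and $s_n\le\varepsilon_n$. Also

$$|\lambda^{(n)}-\lambda|\le\sigma_n,\tag{2.2}$$

because $\|(T_n-\lambda)y\|\le\|(A-\lambda)y\|$ on $E_n$. In the proofs we shift $A$ so that $\lambda=0$.

**2.2. The basic inequality.** The separation $d_n$ will be replaced by the relative decrease of the smallest residual,

$$\gamma_n=1-\sigma_n^2/\sigma_{n-1}^2\in[0,1].$$

**THEOREM 1.** *Assume that $\gamma_n>0$, and define $\eta_n>0$ by*

$$\eta_n^2=s_{n+1}^2+\frac{s_n^2-s_{n+1}^2}{\gamma_n}.\tag{2.3}$$

*Then*

$$\varepsilon_n\le\eta_n,\qquad|\lambda^{(n)}-\lambda|\le\sigma_n\eta_n.\tag{2.4}$$

Let $t_1,\dots,t_n$ be the Ritz values, numbered so that $|t_1|\le\dots\le|t_n|$, with orthonormal Ritz vectors $y_1=\phi^{(n)},y_2,\dots,y_n$. If $v$ is a unit vector of $E_{n+1}$ orthogonal to $E_n$, then

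$$Ay_j=t_jy_j+\beta_jv.\tag{2.5}$$

No $\beta_j$ vanishes, since otherwise a nonzero polynomial in $A$ of degree at most $n$ would annihilate $x_0$. We choose the phases of the $y_j$ so that $\beta_j>0$. The theorem rests on the following lemma.

**LEMMA 1.** *If $\gamma_n>0$, then $|t_j|>\sigma_n$ for $j\ge2$, and the number $W=\sum_{j\ge2}\beta_j^2/(t_j^2-\sigma_n^2)$ satisfies*

$$\beta_1^2=(\sigma_n^2-t_1^2)(1+W),\qquad 1+W\le1/\gamma_n.$$

*Proof of Lemma 1.* For $n=1$ we have $W=0$, $\gamma_1=1$ and $\sigma_1^2=t_1^2+\beta_1^2$. Let $n\ge2$. For $y=\sum\xi_jy_j$, (2.5) gives

$$\|Ay\|^2=\sum_j t_j^2|\xi_j|^2+|\beta^T\xi|^2 .$$

Moreover $y\in E_{n-1}$ if and only if $Ay\in E_n$, that is, if and only if $\beta^T\xi=0$. Some nonzero combination of $y_1$ and $y_2$ therefore lies in $E_{n-1}$, and so $|t_2|\ge\sigma_{n-1}>\sigma_n$.

A vector which attains $\sigma_n$ satisfies

$$(t_j^2-\sigma_n^2)\xi_j=-\beta_j\,\beta^T\xi\qquad(1\le j\le n).$$

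Here $\beta^T\xi\ne0$, because $\sigma_n<\sigma_{n-1}$. Hence $t_1^2\ne\sigma_n^2$, and $t_1^2<\sigma_n^2$ by (2.2). Solving for $\xi_j$, multiplying by $\beta_j$ and summing, we obtain $1+\sum_{j\ge1}\beta_j^2/(t_j^2-\sigma_n^2)=0$. This is the first assertion.

Now take instead $\xi_1=-W/\beta_1$ and $\xi_j=\beta_j/(t_j^2-\sigma_n^2)$ for $j\ge2$. Then $\beta^T\xi=0$, so that $\sum t_j^2\xi_j^2\ge\sigma_{n-1}^2\sum\xi_j^2$. Consequently

$$(\sigma_{n-1}^2-\sigma_n^2)\frac{W^2}{\beta_1^2}\le\sum_j(t_j^2-\sigma_n^2)\xi_j^2=W-\frac{W^2}{1+W}=\frac W{1+W}.$$

Substituting the value of $\beta_1^2$ gives $(\sigma_{n-1}^2-\sigma_n^2)W\le\sigma_n^2-t_1^2\le\sigma_n^2$, which is the second assertion. ∎

*Proof of Theorem 1.* Put $u=|(v,\phi)|$, so that $u^2=s_n^2-s_{n+1}^2$. Since $A\phi=0$, taking the inner product of (2.5) with $\phi$ gives $|t_j|\,|(y_j,\phi)|=\beta_ju$. Therefore

$$\varepsilon_n^2=s_n^2+\sum_{j\ge2}|(y_j,\phi)|^2=s_n^2+u^2\sum_{j\ge2}\frac{\beta_j^2}{t_j^2}.\tag{2.6}$$

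The right side is at most $s_{n+1}^2+u^2(1+W)\le\eta_n^2$. For $j=1$ we get

$$t_1^2(1-\varepsilon_n^2)=\beta_1^2u^2=(\sigma_n^2-t_1^2)(1+W)u^2\le(\sigma_n^2-t_1^2)\eta_n^2 .$$

Since $1-\varepsilon_n^2+\eta_n^2\ge1$, it follows that $t_1^2\le\sigma_n^2\eta_n^2$. ∎

A single $\gamma_n$ may vanish. However, the bounds $\eta_n^2$ form a telescoping sum when suitably weighted.

**COROLLARY 1.** *Let $1\le k\le n$ and $\sigma_n<\sigma_{k-1}$. Then there is a step $m$, with $k\le m\le n$ and $\gamma_m>0$, such that*

$$\eta_m^2\le\frac{s_k^2}{1-\sigma_n^2/\sigma_{k-1}^2}.$$

*Proof.* If $k=1$, take $m=1$, for which $\eta_1=s_1$. Let $k\ge2$. When $\gamma_m>0$, (2.3) reads

$$(\sigma_{m-1}^2-\sigma_m^2)\,\eta_m^2=\sigma_{m-1}^2s_m^2-\sigma_m^2s_{m+1}^2 .$$

The right side is nonnegative also when $\gamma_m=0$. The sum of the left sides, over the $m\in[k,n]$ with $\gamma_m>0$, is thus at most $\sigma_{k-1}^2s_k^2$. The weights $\sigma_{m-1}^2-\sigma_m^2$ add up to $\sigma_{k-1}^2-\sigma_n^2$, and the result follows. ∎

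*Remark.* The quantity $\gamma_n$ is the counterpart of the factor which relates Galerkin and minimal residuals for a linear system [2]. Chen and Meurant [1] used that relation to find, among $n$ Galerkin residuals, one within a factor of order $\sqrt n$ of the minimal one. Theorem 1 concerns the error instead of the residual. Only the *increment* $s_n^2-s_{n+1}^2$ is divided by $\gamma_n$, and this is why no factor depending on $n$ appears.

**2.3. Optimality up to a factor $\sqrt2$.**

**THEOREM 2.** *If $2\le k\le n$ and $\sigma_n<\sigma_{k-1}$, then*

$$\min_{k\le m\le n}\frac{\varepsilon_m^2}{s_m^2}\le1+\frac{1+\log(s_k^2/s_n^2)}{\log(\sigma_{k-1}^2/\sigma_n^2)}.\tag{2.7}$$

*If $A$ is bounded and the process does not terminate, then $s_n\to0$ and*

$$\liminf_{n\to\infty}\frac{\sin\theta(\phi,\phi^{(n)})}{\sin\theta(\phi,E_n)}\le\sqrt2.\tag{2.8}$$

*Proof.* Write the left side of (2.7) as $1+K$, where $K\ge0$. If $k\le m\le n$ and $\gamma_m>0$, Theorem 1 gives

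$$Ks_m^2\le\eta_m^2-s_m^2=\frac{s_m^2-s_{m+1}^2}{\sigma_{m-1}^2/\sigma_m^2-1}.$$

Since $\log x\le x-1$, we obtain

$$K\log\frac{\sigma_{m-1}^2}{\sigma_m^2}\le1-\frac{s_{m+1}^2}{s_m^2}.$$

This also holds when $\gamma_m=0$. Bound the right side by $\log(s_m^2/s_{m+1}^2)$ for $m<n$, and by $1$ for $m=n$. Summing over $m$ yields (2.7).

Now let $A$ be bounded. The closure of $\bigcup E_n$ is invariant, hence reduces $A$, and so contains $Px_0$. Thus $s_n\to0$. As $A\pi_n\phi=-A(I-\pi_n)\phi$, we have

$$\sigma_n\le\|A\|\,s_n\,(1-s_n^2)^{-1/2}.$$

For fixed $k$, the upper limit of the right side of (2.7) is therefore at most $2$. Hence $\inf_{m\ge k}\varepsilon_m^2/s_m^2\le2$ for every $k$, which proves (2.8). ∎

Since $\lambda^{(n)}$ is the Rayleigh quotient of $\phi^{(n)}$, the same subsequence satisfies $|\lambda^{(n)}-\lambda|\le(2+o(1))\|A-\lambda\|\,s_n^2$.

## 3. A priori error bounds without a gap

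**3.1. A bound valid at every step.** Theorem 2 does not say how soon a good Ritz vector appears. To answer this we use two further quantities:

$$\omega(\delta)^2=\int_{x\ne\lambda}\operatorname{sech}^2\Big(\frac{x-\lambda}{\delta}\Big)\,d\mu(x),\qquad \rho_n=\min_{\substack{p\in\mathbf P_{n-1}\\p(\lambda)=1}}\|(A-\lambda)p(A)x_0\|.$$

The first measures the part of $x_0-\phi$ which lies spectrally within a distance of order $\delta$ from $\lambda$. By dominated convergence, $\omega(\delta)\to0$ as $\delta\to0$, whatever the spectrum. The second can be estimated by choosing a polynomial. Note that $\sigma_n\le\rho_n$, since $\|p(A)x_0\|\ge|p(\lambda)|$.

Let $G_n$ be the span of the Ritz vectors associated with the largest Ritz value $\le\lambda$ and the smallest Ritz value $\ge\lambda$, when these exist. Thus $\dim G_n\le2$. If $\lambda$ is the maximum or the minimum of the spectrum, $G_n$ is spanned by $\phi^{(n)}$.

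**THEOREM 3.** *For every $n$ and every $\delta>0$,*

$$\sin\theta(\phi,G_n)\le\omega(\delta)+\frac{2\rho_n}{\delta}.\tag{3.1}$$

Arbitrarily many Ritz values may lie within $\delta$ of $\lambda$. The theorem asserts that all but two of them can be discarded. Its proof uses an approximation lemma and a sign lemma.

**LEMMA 2.** *Let $a$ be real, $\delta>0$, and $p\in\mathbf P_{n-1}$ with $p(a)=1$. There is a $q\in\mathbf P_{n-1}$ such that*

$$\Big|\operatorname{sech}\frac{x-a}\delta-q(x)\Big|\le\frac{|(x-a)\,p(x)|}{\delta}\qquad\text{for all real }x.$$

*Proof of Lemma 2.* We may take $a=0$ and $\delta=1$. Write $p(x)=\prod_l(1-\zeta_lx)$. Replacing each $\zeta_l$ by its real part does not increase $|p|$ on the real line, so we may suppose the $\zeta_l$ real. Then $|p(z)|\ge1$ on the imaginary axis. For imaginary $z\ne0$, the function

$$q_z(x)=\frac{1}{1-x/z}\Big(1-\frac{x\,p(x)}{z\,p(z)}\Big)$$

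belongs to $\mathbf P_{n-1}$. For real $x$ we have $|1-x/z|\ge1$, and hence

$$\Big|\frac1{1-x/z}-q_z(x)\Big|\le\frac{|x\,p(x)|}{|z|}.$$

With $c_j=(j+\frac12)\pi$, the partial fraction expansion of the hyperbolic secant is

$$\operatorname{sech}x=\sum_{j\ge0}\frac{(-1)^j}{c_j}\Big(\frac1{1-x/(ic_j)}+\frac1{1+x/(ic_j)}\Big).$$

Replace each fraction by the corresponding $q_{\pm ic_j}$. The sum of the moduli of the changes is at most $|xp(x)|\sum_j2/c_j^2=|xp(x)|$. The new series thus converges for every real $x$. Its partial sums lie in the finite-dimensional space $\mathbf P_{n-1}$, and so does its sum $q$. ∎

**LEMMA 3.** *Let $h(x)=\operatorname{sech}(x/\delta)$. Let $Z$ be a finite set of nonzero real numbers, with Lagrange polynomials $\ell_t$ $(t\in Z)$. Let $Z'$ be obtained from $Z$ by removing its smallest positive and its largest negative element, when these exist. Then*

$$\sum_{t\in Z'}h(t)\,\ell_t(0)\le0.$$

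*Proof of Lemma 3.* Since $h$ is even, it suffices to show that the sum over the positive elements of $Z'$ is nonpositive. Let $t_0<t_1<\dots<t_k$ be the positive elements of $Z$; we may assume $k\ge1$. Put $\chi(x)=\prod_{t\in Z}(x-t)$, so that $\ell_t(0)=-\chi(0)/(t\chi'(t))$. In terms of a divided difference,

$$\sum_{j=1}^kh(t_j)\ell_{t_j}(0)=-\chi(0)\,f[t_1,\dots,t_k],\qquad f(x)=\frac{h(x)}x\cdot\frac1{x-t_0}\prod_{t\in Z,\ t<0}\frac1{x-t}.\tag{3.2}$$

For $x>0$,

$$\frac{\operatorname{sech}x}{x}=2\sum_{j\ge0}\int_{4j+1}^{4j+3}e^{-xs}\,ds.$$

Hence $h(x)/x$ is completely monotone on $(0,\infty)$: its derivative of order $j$ has the sign $(-1)^j$. The other factors of $f$ are completely monotone on $(t_0,\infty)$, and by Leibniz's rule so is $f$. The divided difference in (3.2) therefore has the sign $(-1)^{k-1}$. Since $\chi(0)$ has the sign $(-1)^{k+1}$, the sum is nonpositive. ∎

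*Proof of Theorem 3.* Let $h(x)=\operatorname{sech}(x/\delta)$ and $g=h(T_n)x_0$. Let $p$ attain $\rho_n$, and let $q$ be given by Lemma 2 with $a=0$. That lemma holds on the whole real line, so it applies to both $A$ and $T_n$. By (2.1), $q(T_n)x_0=q(A)x_0$ and $T_np(T_n)x_0=\pi_nAp(A)x_0$. Therefore

$$\|\phi-g\|\le\|\phi-h(A)x_0\|+\|(h-q)(A)x_0\|+\|(q-h)(T_n)x_0\|\le\omega(\delta)+\frac{2\rho_n}\delta.\tag{3.3}$$

Let $Z$ be the set of Ritz values. The component of $x_0$ along the Ritz vector associated with $t\in Z$ is $\ell_t(T_n)x_0=\ell_t(A)x_0$, and its inner product with $\phi$ is $\ell_t(0)$. Let $\Pi$ be the orthogonal projection on $G_n$, and put $w=(I-\Pi)\phi$. If $0\notin Z$, Lemma 3 gives

$$(g,w)=((I-\Pi)g,\phi)=\sum_{t\in Z'}h(t)\ell_t(0)\le0.$$

If $0\in Z$, then $(g,w)=0$, because $\ell_t(0)=0$ for $t\neq0$. In both cases

$$\|w\|^2=(\phi,w)\le(\phi-g,w)\le\|\phi-g\|\,\|w\|,$$

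and (3.1) follows from (3.3). ∎

*Remarks.*

1. With $h=1$, Lemma 3 becomes the inequality of Erdős and Turán [4] that two adjacent Lagrange polynomials have sum at least one between their nodes. Theorem 3 can be viewed as a quantitative vector form of the Chebyshev–Markov–Stieltjes inequalities [23, § 3.41], which bound an atom of $\mu$ by the two neighboring Gauss weights.

2. Lemma 2 uses the fact that a residual polynomial with real zeros also serves for imaginary shifts. This device is familiar from the computation of the matrix sign function [5].

**3.2. A bound for a single Ritz pair.**

**THEOREM 4.** *For every $n$ there is a step $m\le n$ such that, for all $\delta>0$,*

$$\sin\theta(\phi,\phi^{(m)})\le3\,\omega(\delta)+\frac{12\,\sigma_n}\delta,\qquad|\lambda^{(m)}-\lambda|\le2\sigma_n\Big(3\,\omega(\delta)+\frac{12\,\sigma_n}\delta\Big).\tag{3.4}$$

In the absence of a gap, a vector with a small residual need not be close to $\phi$. The next lemma shows that a Krylov subspace which contains such a vector also contains one which is close to $\phi$.

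**LEMMA 4.** *For every $k$ and every $\delta>0$, we have $s_k\le2\,\omega(\delta)+5\,\sigma_k/\delta$.*

*Proof of Lemma 4.* Write $\omega=\omega(\delta)$ and $\sigma=\sigma_k$. Since $s_k\le1$, we may assume $\omega\le\frac12$ and $\sigma/\delta\le\frac15$. Let $y=p(A)x_0$ be a unit vector of $E_k$ with $\|Ay\|=\sigma$, and let $J=[-2\sigma,2\sigma]$. Chebyshev's inequality and the definition of $\omega$ give

$$\int_J|p|^2d\mu\ge\tfrac34,\qquad\mu(J)\le1+\omega^2\cosh^2\tfrac25<\tfrac43 .$$

Hence $|p(a)|\ge\frac34$ for some $a\in J$. Also $\|(A-a)y\|\le3\sigma$. By Lemma 2 applied to $p/p(a)$, the vector

$$\operatorname{sech}\Big(\frac{A-a}\delta\Big)x_0=\operatorname{sech}\Big(\frac a\delta\Big)\phi+\operatorname{sech}\Big(\frac{A-a}\delta\Big)(x_0-\phi)$$

lies within $4\sigma/\delta$ of $E_k$. Since $\log\cosh$ has Lipschitz constant one and $|a|/\delta\le\frac25$, the last term has norm at most $e^{2/5}\omega$. Thus

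$$s_k\le\cosh\tfrac25\,\big(e^{2/5}\omega+4\sigma/\delta\big)\le2\omega+5\sigma/\delta.\qquad∎$$

*Proof of Theorem 4.* Let $k\ge1$ be the first index with $\sigma_k\le2\sigma_n$. Then $\sigma_{k-1}>2\sigma_n$. By Corollary 1 and Lemma 4, there is an $m\in[k,n]$, independent of $\delta$, with $\gamma_m>0$ and

$$\eta_m\le\frac2{\sqrt3}\,s_k\le\frac2{\sqrt3}\Big(2\omega(\delta)+\frac{10\sigma_n}\delta\Big)\le3\omega(\delta)+\frac{12\sigma_n}\delta .$$

Since $\sigma_m\le2\sigma_n$, Theorem 1 gives (3.4). ∎

Balancing a residual against a spectral window is the principle of the regularization theory of conjugate gradients [7], [16]. A related link between the number of steps and a spectral scale underlies the subordinacy estimates of Jitomirskaya and Last [9].

Neither Theorem 3 nor Theorem 4 involves $\|A\|$. They therefore give a convergence theorem which includes unbounded operators.

**COROLLARY 2.** *Assume that the process does not terminate and that $\mu$ is determined by its moments. The latter holds if $A$ is bounded, and more generally if $\sum_k\|A^kx_0\|^{-1/k}=\infty$. Then*

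$$\lambda^{(n)}\to\lambda,\qquad\theta(\phi,G_n)\to0,\qquad\liminf_{n\to\infty}\theta(\phi,\phi^{(n)})=0 .$$

*If $\lambda$ is the maximum or the minimum of the spectrum, then $\theta(\phi,\phi^{(n)})\to0$.*

*Proof.* The sufficient condition is Carleman's. If $\mu$ is determinate, the polynomials are dense in $L^2((1+x^2)d\mu)$; see [19] for both facts. Approximating the indicator function of $\{\lambda\}$ shows that $\rho_n\to0$, and hence $\sigma_n\to0$. The first limit follows from (2.2). For the others, let $n\to\infty$ and then $\delta\to0$ in (3.1) and (3.4). The steps $m$ in (3.4) tend to infinity, because $\varepsilon_m\ge s_m>0$ for each fixed $m$. ∎

**3.3. Rates of convergence.** For bounded $A$, Chebyshev polynomials make the bounds explicit.

**THEOREM 5.** *Let $M=\|A-\lambda\|<\infty$, and let $\nu\ge1$ be an integer. Set $\Delta=M(2\nu+2)/n$. If $\lambda$ is the maximum or the minimum of the spectrum, one may instead set $\Delta=M(2\nu+2)^2/n^2$. Let*

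$$\Omega^2=\int_{x\ne\lambda}\min\Big(1,\frac\Delta{|x-\lambda|}\Big)^{2\nu}d\mu(x).$$

*Then $\sin\theta(\phi,G_n)\le3\nu\,\Omega$, and at some step $m\le n$,*

$$\sin\theta(\phi,\phi^{(m)})\le15\,\nu\,\Omega,\qquad|\lambda^{(m)}-\lambda|\le30\,\nu\,\Delta\,\Omega^2 .$$

*Proof.* Let $l=\lfloor(n-1)/(2\nu+2)\rfloor$ and $L=2l+1$, so that $L\ge n/(2\nu+2)$. Let $C_L$ be the Chebyshev polynomial of degree $L$, and put $f(t)=(-1)^lC_L(t)/(Lt)$. This is an even polynomial of degree $2l$, with

$$f(0)=1,\qquad|f(t)|\le\min(1,1/(L|t|))\quad\text{on }[-1,1].$$

In the general case take $p(x)=f(x/M)^{\nu+1}$. At an end of the spectrum we may assume $A\ge0$, and we take $p(x)=f(\sqrt{x/M})^{2\nu+2}$. In both cases $p\in\mathbf P_{n-1}$, $p(0)=1$, and $|p(x)|\le\min(1,\Delta/|x|)^{\nu+1}$ on the spectrum. Hence $\sigma_n\le\rho_n\le\Delta\Omega$.

Since $\cosh\nu t\ge\cosh^\nu t\ge\max(1,|t|)^\nu$, we also have $\omega(\Delta/\nu)\le\Omega$. It remains to take $\delta=\Delta/\nu$ in Theorems 3 and 4. ∎

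**COROLLARY 3.** *Let $A$ be bounded, let $F(t)=\mu\{x:0<|x-\lambda|\le t\}$, and let $m=m(n)\le n$ be the step of Theorem 4.*

(a) *If $F(t)=O(t^{2\alpha})$ as $t\to0$, with $\alpha>0$, then*

$$\sin\theta(\phi,G_n)=O(n^{-\alpha}),\qquad\sin\theta(\phi,\phi^{(m)})=O(n^{-\alpha}),\qquad|\lambda^{(m)}-\lambda|=O(n^{-2\alpha-1}).$$

*At an end of the spectrum the three exponents are doubled.*

(b) *Suppose that the spectrum is $[-1,1]$, and that $\mu$ is the sum of its atom at $\lambda$ and a doubling weight $w(x)\,dx$ on $[-1,1]$. Then there is a constant $C$, depending on $w$ and $\lambda$, such that for all $n$*

$$s_n\le\sin\theta(\phi,G_n)\le Cs_n,\qquad s_n\le\sin\theta(\phi,\phi^{(m)})\le Cs_n .$$

Here a weight is called doubling if doubling any subinterval about its center multiplies its mass by at most a fixed constant.

*Proof.* By Fubini's theorem,

$$\Omega^2=2\nu\int_1^\infty F(\Delta t)\,t^{-2\nu-1}dt.\tag{3.5}$$

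For (a), fix $\nu>\alpha$. Then $\Omega=O(\Delta^\alpha)$, and Theorem 5 applies.

For (b), the lower bounds hold because $G_n$ and $\phi^{(m)}$ lie in $E_n$. Doubling gives $F(Rt)\le C_1R^\kappa F(t)$ for some $\kappa$ and all $R\ge1$. If we fix $\nu>\kappa/2$, then (3.5) gives $\Omega^2\le C_2F(\Delta)$. On the other hand, as in [17, Lemma 1],

$$\tan^2\theta(\phi,E_n)=\min\Big\{\int|p|^2w\,dx:\ p\in\mathbf P_{n-1},\ p(\lambda)=1\Big\}.$$

Mastroianni and Totik [14] proved that for a doubling weight this minimum is bounded above and below by positive multiples of $F(\sqrt{1-\lambda^2}/n+1/n^2)$. By doubling, the latter is comparable with $F(\Delta)$, where the second choice of $\Delta$ is used if $\lambda=\pm1$. Finally $\tan\theta(\phi,E_n)\le\|x_0\|\,s_n$, so that $\Omega\le C_3s_n$. ∎

The weights $w(x)=|x-\lambda|^{2\alpha-1}$ are doubling. The eigenvector rates in (a) therefore cannot be improved by any choice of vectors in $E_n$.

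## 4. Examples

**4.1. The Lanczos method.** In the first two examples $A$ is a symmetric tridiagonal matrix acting on $\ell^2(\mathbb N)$, and $x_0$ is a multiple of the first coordinate vector $e_1$. Thus $T_n$ is the leading section of order $n$.

*The constant $\sqrt2$ is optimal.* Let the off-diagonal entries equal $1$, and let the diagonal be $(\tau,0,0,\dots)$ with $\tau>1$. Then $\lambda=\tau+1/\tau$ is an eigenvalue with eigenvector $(\tau^{-k})_{k\ge1}$, and $s_n=\tau^{-n}$. The largest Ritz value tends to $\lambda$. The others lie in $[-2,2]$, by interlacing with the case $\tau=0$.

The numbers $\beta_j$ in (2.5) are the moduli of the last components of the Ritz vectors. The measure with masses $\beta_j^2$ at the Ritz values has the moments $(T_n^ke_n,e_n)$. For $k\le2n-2$ these are the moments of the semicircle law on $[-2,2]$, so the measures converge weakly to that law. The sum in (2.6) therefore tends to

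$$\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-x^2}}{(\lambda-x)^2}\,dx=\frac1{\tau^2-1}.$$

Since $u^2=(1-\tau^{-2})s_n^2$, we find

$$\lim_{n\to\infty}\varepsilon_n/s_n=\sqrt{1+\tau^{-2}}.$$

As $\tau\to1$ this tends to $\sqrt2$. By contrast, the limit of the factor in (1.1) is $(1+\tau^2/(\tau-1)^4)^{1/2}$, which tends to infinity.

*The subsequence is necessary.* Let the diagonal be zero, and let the off-diagonal entries be $1,2,1,2,\dots$. This is the dimerized chain of Su, Schrieffer and Heeger [22]. It has the eigenvalue $0$, with $\phi$ proportional to $(1,0,-\frac12,0,\frac14,\dots)$.

The matrix $S=\operatorname{diag}(1,-1,1,\dots)$ anticommutes with $A$, preserves $E_n$, and fixes $\phi$. For even $n$ we have $\det T_n=\pm1$, so no Ritz value vanishes. If $y$ is a unit Ritz vector, then $Sy$ belongs to the opposite Ritz value and is orthogonal to $y$. As $(y,\phi)=(Sy,\phi)$, Bessel's inequality gives

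$$|(y,\phi)|^2\le\tfrac12 .\tag{4.1}$$

At every even step, all Ritz vectors thus make an angle of at least $\pi/4$ with $\phi$. In particular, both vectors of $G_n$ are needed in Theorem 3. This behavior is asymptotically the worst possible: by Corollary 2, one of the two always makes an angle of at most $\pi/4+o(1)$ with $\phi$.

**4.2. The block-Lanczos method.** With two initial vectors, (4.1) can hold at every step. Define $B$ on $\ell^2(\mathbb N)$ by

$$(Bu)_k=-u_{k-1}+u_k+6u_{k+1}\quad(u_0=0),\qquad\text{and let}\quad A=\begin{pmatrix}0&B^*\\B&0\end{pmatrix}.$$

The kernel of $B$ is spanned by $u_k=3^{-k}-(-2)^{-k}$. Since the forward shift is an isometry, $\|B^*w\|\ge4\|w\|$ for all $w$. Hence $0$ is a simple isolated eigenvalue of $A$, with $\phi$ proportional to $(u,0)$.

Start from the block formed by $(e_1,0)$ and $(0,e_1)$. The $n$th block Krylov subspace consists of the pairs supported on the first $n$ coordinates, and its angle with $\phi$ is $O(2^{-n})$. The determinants of the sections of $B$ satisfy $D_n=D_{n-1}+6D_{n-2}$ with $D_0=D_1=1$. They are all positive, so no Ritz value ever vanishes.

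The argument leading to (4.1) now applies with $S=\operatorname{diag}(I,-I)$. *Every Ritz vector at every step makes an angle of at least $\pi/4$ with $\phi$.* Yet Theorem 2 applies to the initial vector $(e_1,0)$ alone. Adding a second initial vector can therefore destroy the convergence of the Ritz vectors.

**4.3. Normal operators.** Self-adjointness cannot be weakened to normality. By Verblunsky's theorem and Szegő's recursion [20], for any numbers $\alpha_0,\alpha_1,\dots$ in the open unit disc there is a probability measure on the unit circle whose $L^2$ norm satisfies

$$\min\{\|p\|^2:\ p\in\mathbf P_{n-1},\ p(0)=1\}=\prod_{j=0}^{n-2}(1-|\alpha_j|^2).$$

Take $\alpha_j=(j+2)^{-1/2}$, so that the minimum is $1/n$. The minimizer $p_n$ satisfies $(q,p_n)=q(0)/n$ for $q\in\mathbf P_{n-1}$. Consequently $\|p_n-p_{n-1}\|^2=1/(n(n-1))$.

On $\mathbb C\oplus L^2$ let $A(c,f)=(0,zf)$ and $x_0=(1,1)$. This operator is normal, and $0$ is a simple isolated eigenvalue with $\phi=(1,0)$. We have $E_n=\{(q(0),q):q\in\mathbf P_{n-1}\}$, and so $\tan\theta(\phi,E_n)=n^{-1/2}$.

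Let $n\ge2$, and consider a Ritz vector which is not orthogonal to $\phi$. Scale it to the form $(1,q)$, let $\zeta$ be its Ritz value, and let $t=\|q\|$ be the tangent of its angle with $\phi$. The residual $(-\zeta,(z-\zeta)q)$ is orthogonal to $(1,p_n)$ and to $(0,zp_{n-1})$. These two conditions read

$$\zeta\,(1+1/n)=(zq,p_n),\qquad(q,p_{n-1})=\zeta\,(q,zp_{n-1}).$$

They give $|\zeta|\le t/\sqrt n$ and then $|(q,p_{n-1})|\le t^2/\sqrt{n(n-1)}$. Hence

$$\frac1n=(q,p_n)\le|(q,p_n-p_{n-1})|+|(q,p_{n-1})|\le\frac{t+t^2}{\sqrt{n(n-1)}} .$$

It follows that $t>2/5$. No subsequence of the Ritz vectors of the Arnoldi method converges to $\phi$, although $\theta(\phi,E_n)\to0$.

## 5. Conclusion

For a bounded self-adjoint operator, the single vector Lanczos method finds every eigenvector present in its initial vector, and needs no separation of eigenvalues or Ritz values to do so. Along a subsequence, the angle $\theta(\phi,E_n)$ on which the analysis of [17] is built determines the error of the Ritz vector to within an asymptotic factor $\sqrt2$. At the remaining steps, the eigenvector is asymptotically shared between at most two Ritz vectors.

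These results assume exact arithmetic and are a priori: they prove that good steps occur, but do not supply a stopping test when no gap is known. The examples show that a corresponding theorem for individual Ritz vectors of block methods, or of non-self-adjoint operators, requires additional hypotheses.
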